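# Exact maximum inner product search with space exponent o(d) for bounded-precision data in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Classical indexes for exact maximum inner product search (MIPS) and exact nearest-neighbor search (NNS) on $n$ points in dimension $d$ take $n^{\Omega(d)}$ space, even when a query may take time $n^{0.99}$. We show that this linear growth of the exponent can be avoided for inputs of bounded precision. For every sufficiently large fixed $d$, and data and queries with integer coordinates of magnitude at most $U$, we give a tree that answers every query exactly in time $O(U^{2/\log d})$ and has size $(nU)^{O(d/(\log d)^{1/20})}$. When $U\le n^c$ with $c$ independent of $d$, this is space $n^{o(d)}$ with a query exponent that tends to zero. For real inputs, the tree returns a candidate set that contains every maximizer and only points within a prescribed additive tolerance of the maximum. We also show that an index covering all maximizers by $n^\gamma$ small leaves needs space exponent $d^{1-O(1/\log(1/\gamma))}$. The results are asymptotic, and the dimension-dependent constants in the upper bound are not explicit.

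**Keywords** Maximum inner product search · Nearest neighbor search · Partition trees · Space complexity

## 1 Introduction

In MIPS we preprocess a set $S\subset\mathbb R^d$ of $n$ points so that, for a query $q$, we can quickly find

$$p\in\arg\max_{x\in S}q^\top x. \tag{1}$$

Keivani et al. (2018) solve (1) by reducing it to NNS and searching a forest of randomized partition trees (RPTs). Their aims are an exact answer, a small number of inspected leaves and a small index. Their success guarantee depends on a potential function of the query and the data, and they identify space as the main cost of the method.

For worst-case queries in fixed dimension, those three aims have long appeared to conflict. Fast exact indexes store a structure comparable to the Voronoi diagram or the convex hull, whose size can be about $n^{d/2}$. Allowing query time $n^{0.99}$ in the classical trade-off only changes the constant in front of $d$. This leads to two questions:

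- Does a fast exact index really need a space exponent proportional to $d$?
- Can a smaller index answer every query, whatever the value of its potential function?

We answer both for inputs of bounded precision. Fix $c,\gamma>0$, and suppose data and queries have integer coordinates of magnitude at most $n^c$. For every sufficiently large fixed $d$, exact MIPS and exact NNS can be solved with

$$\text{query time } O(n^{\gamma})\qquad\text{and space } n^{O(d/(\log d)^{1/20})}=n^{o(d)}.$$

The index is a tree whose children overlap, and each node applies its own affine transformation to data and queries. The main step is to cover the near-maximizers of every query by a few sets from a small common family. We split them into pieces that cannot be made much flatter by further splitting. Such a piece has no large projection lying on a smooth manifold of small dimension. We then show that convexity would force a projection of this kind if there were too many essentially different pieces.

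The dimension threshold is enormous and one constant comes from a compactness argument. We therefore make no practical claim and report no experiments.

Section 2 reviews earlier work. Section 3 presents the index and derives its guarantee from a covering theorem, which is proved in Sect. 4. Section 5 gives the lower bound, and Sect. 6 lists limitations and open questions.

## 2 Background and related work

### 2.1 Existing solutions for exact search

Clarkson (1988) answers exact NNS queries in logarithmic time with space $O(n^{\lceil d/2\rceil+\delta})$. For MIPS, halfspace range searching gives space about $m$ and query time about $n/m^{1/\lfloor d/2\rfloor}$, for $n\le m\le n^{\lfloor d/2\rfloor}$ (Matoušek 1992; Matoušek and Schwarzkopf 1993). Query time $n^{1-\beta}$ thus costs space about $n^{\beta\lfloor d/2\rfloor}$. These bounds hold for arbitrary real inputs. Bounded precision also permits a table of all $O(U^d)$ queries, or an approximating polytope (Dudley 1974), but both again have exponent linear in $d$. For $U=n$, we know of no published index with space $n^{o(d)}$ and query time $n^{0.99}$.

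Huang and Chen (2026) review the corresponding batch bounds. Cheng et al. (2026) broke the batch bound for bichromatic closest pair in three dimensions by exploiting the rigidity of nearly tight pairs. Their algorithm is offline and specific to that dimension. Indexes for Boolean vectors of dimension proportional to $\log n$ address a different regime (Andoni et al. 2025; Gajulapalli et al. 2026).

Afshani and Cheng (2021) prove space lower bounds for reporting the points near the graph of a polynomial. By squaring the polynomial, as Erickson (2000) does for lines, one obtains $n^{\Omega(d)}$ pointer-machine bounds for halfspace reporting with polylogarithmic query overhead. These bounds become trivial when the query exponent is much larger than $1/d$, as ours is.

### 2.2 Reductions and randomized partition trees

The reductions of Shrivastava and Li (2014), Bachrach et al. (2014) and Neyshabur and Srebro (2015) transform the data once. Keivani et al. (2018) order them using the RPT potential function of Dasgupta and Sinha (2015). That potential is close to 1, and gives no useful guarantee, when most transformed distances are close to the smallest one. Our guarantee does not involve it.

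### 2.3 Notation and tools

Logarithms are natural, and $H$ and $I$ denote entropy and mutual information. The Euclidean unit ball is $\mathbb B$, and volume is scaled so that $\operatorname{vol}\mathbb B=1$. Symmetric sets are symmetric about the origin. The distance between subspaces is the distance between their orthogonal projectors. Multiplicative constants may depend on the dimension. We use the following standard facts.

- **Bases.** Every member of a finite set of vectors has coefficients in $[-1,1]$ with respect to a maximum-volume basis chosen from the set.
- **John's theorem** (John 1948). A symmetric convex body $G\subset\mathbb R^R$ satisfies $G\subset L\mathbb B\subset\sqrt R\,G$ for some linear map $L$.
- **Functional representation** (Li and El Gamal 2018). For random variables $X,Y$ there is a $Z$, independent of $X$, such that $Y$ is a function of $(X,Z)$ and $H(Y\mid Z)\le I(X;Y)+\log(I(X;Y)+1)+O(1)$.
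- **Stratification** (Bochnak et al. 1998). A semialgebraic set is a finite union of connected semialgebraic analytic manifolds.
- **Lusin's theorem and measurable selection** (Kechris 1995). A measurable map from a compact metric probability space to a separable metric space is continuous on compact sets of measure arbitrarily close to 1. A Borel relation between Polish spaces with nonempty sections has a universally measurable selector.

Several ideas in the proof have precedents. Covers by rectangles come from communication complexity; see Lovett (2016) for low-rank matrices and Andoni et al. (2025) for data structures. Lemma 6 adapts the classical argument that singular points of a convex body lie on low-dimensional surfaces (Anderson and Klee 1952). Lemma 7 combines Taylor approximation on small cells, as in Bombieri and Pila (1989), with the tangential projections used in Terracini-type arguments (Chiantini and Ciliberto 2002).

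## 3 Maximum inner product search with overlapping trees

Our main result is stated for real inputs with a tolerance $g$. Real arithmetic has unit cost.

**Theorem 1** *There is an absolute constant $d_0$ such that the following holds for every fixed $d\ge d_0$. Let $S\subset\mathbb B\subset\mathbb R^d$ have $n$ points, and let $0<g<1/2$. There is a tree of size*

$$O\big((n/g)^{3d/(\log d)^{1/20}}\big)$$

*whose leaves are subsets of $S$. For every query $q\in\mathbb B$, it returns pointers to some leaves in time $O(g^{-1/\log d})$. The union of these leaves contains every maximizer of $q^\top x$, and contains only points with $q^\top x\ge\max_{x'\in S}q^\top x'-g$. For fixed $d$, the tree can be built in expected time polynomial in $n/g$.*

**Corollary 1** *Fix $d\ge d_0$. If data and queries have integer coordinates in $[-U,U]$, exact MIPS can be solved on a word RAM with worst-case query time $O(U^{2/\log d})$ and space $O((nU^2)^{3d/(\log d)^{1/20}})$. Exact Euclidean NNS has the same bounds with $d+1$ and $2dU^2$ in place of $d$ and $U$.*

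*Proof* Divide all vectors by $U\sqrt d$ and take $g=1/(2dU^2)$. The returned leaves then contain exactly the maximizers. The query procedure below uses only rationals with $O(\log U)$ bits. For NNS, map $x$ to $(x,\|x\|^2)$ and $q$ to $(2q,-1)$. □

For real data, scanning the returned leaves also gives the exact answer. The time is then multiplied by the number of points within $g$ of the maximum.

The tree is built from the following covering theorem. For a large integer $R$, put

$$K=\lceil(\log R)^{1/10}\rceil,\qquad u=R/K,\qquad \varepsilon=(\log R)^{-2},\qquad \kappa=\varepsilon/R. \tag{2}$$

**Theorem 2** *For every sufficiently large $R$ there is a constant $C$ with the following property. Let $Q,X\subset\mathbb B\subset\mathbb R^R$ be finite and nonempty, with $q^\top x\ge0$ on $Q\times X$. Let $0<\tau<1$ and $\ell=\log(2|Q||X|)$. Call $(q,x)$ a contact if $q^\top x\le\tau$. Then the contacts can be covered by rectangles $A\times B\subset Q\times X$ such that:*

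1. *$q^\top x\le C\tau$ on every rectangle;*
2. *every $q$ belongs to at most $C\tau^{-2\varepsilon}\ell$ of the sets $A$;*
3. *there are at most $C(|X|/\tau)^u\ell$ rectangles.*

Such a cover can be found in expected polynomial time, at the cost of a factor $R$ in item 1 and a factor $O(\ell)$ in items 2 and 3. To see this, form one candidate set $B$ for each choice of at most $R$ queries. It consists of the points having inner product at most $C\tau$ with all of them. Taking a maximum-volume basis of $A$ shows that each rectangle extends to a candidate, with entries at most $RC\tau$.

Now use variables $0\le z_{q,B}\le z_B\le1$, allowing $z_{q,B}>0$ only if $q^\top x\le RC\tau$ throughout $B$. Require $\sum_{B\ni x}z_{q,B}\ge1$ for each contact, and bound $\sum_Bz_{q,B}$ and $\sum_Bz_B$ as in items 2 and 3. This linear program is feasible by Theorem 2. Multiply a solution by a large constant times $\ell$, and round it using one independent uniform threshold for each $B$. Chernoff bounds give a valid cover with constant probability.

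Set $R=d+1$, $J=\lceil\sqrt K\rceil$ and $C'=4d(RC+1)$, taking $C$ to be an integer. Let $\tau$ be the largest power of $1/2$ with $2(C'\tau)^J\le g/3$. The index is `BuildIndex`$(S,2,0)$.

**Algorithm 1** `BuildIndex`$(S',w,j)$

1. If $j=J$, return a leaf containing $S'$.
2. Choose $x_0\in S'$ and a maximum-volume basis $(x_i-x_0)_i$ of $S'-x_0$.
3. Let $\bar x\in[-1,1]^d$ be the coefficient vector of $x-x_0$, padded with zeros. Round it to a point $\tilde x$ of the grid $\tau\mathbb Z^d\cap[-1,1]^d$.
4. For every grid point $\tilde q$, put $M(\tilde q,\tilde x)=(\max_{x'\in S'}\tilde q^\top\tilde x'-\tilde q^\top\tilde x)/(4d)$.
5. Cover the contacts of $M$ as above.
6. For each rectangle $A\times B$, create the child `BuildIndex`$(\{x\in S':\tilde x\in B\},C'\tau w,j+1)$.
7. For each $\tilde q$, store the list of children with $\tilde q\in A$.

At a node, a query computes $\bar q_i=q^\top(x_i-x_0)/w$, rounds $\bar q$ to $\tilde q$, and visits the listed children. It evaluates one point in each leaf that it reaches. It returns the leaves whose value is within $g/3$ of the best value seen.

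*Proof of Theorem 1* Let $m(\tilde q)$ be the maximum in step 4. Then $M$ is the inner product of $(m(\tilde q)/2d,\,-\tilde q/2\sqrt d)$ and $(1/2,\,\tilde x/2\sqrt d)$. Both vectors lie in the unit ball of $\mathbb R^R$, and $M\ge0$. Thus Theorem 2 applies, with $\ell=O(\log(1/\tau))$.

We claim that a query visiting a node satisfies $|q^\top(x-x')|\le w$ for all $x,x'\in S'$. This holds at the root. If it holds at a node, then $\bar q\in[-1,1]^d$ and $q^\top(x-x_0)=w\,\bar q^\top\bar x$. Rounding changes $\bar q^\top\bar x$ by at most $2d\tau$. Since $M\le RC\tau$ on each rectangle, the claim holds at every visited child.

The same rounding bound shows that a maximizer in $S'$ gives a contact, so it belongs to a visited child. Hence every maximizer reaches a visited leaf. Values within a visited leaf differ by at most $g/3$, which proves correctness.

A query visits $O(\tau^{-2\varepsilon J}\ell^{2J})$ nodes and spends $O(\ell)$ time on each. This is $O(g^{-1/\log d})$ in total, because $\tau^J=\Theta(g)$. There are $O(n^{uJ}g^{-u}\ell^{2J})$ nodes, each of size $O(n+g^{-R/J})$. The space bound follows from $uJ\le2R/\sqrt K$ and $R/J\le R/\sqrt K$. □

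## 4 Covers with reduced space complexity

This section proves Theorem 2. Throughout, $R$ is fixed and sufficiently large.

### 4.1 Splitting the contacts into pieces

A *piece* $a$ consists of a query $q_a$, a nonempty set $P_a$ of points in contact with it, an $R\times R$ matrix $L_a$, and a random pair $(x,y)\in P_a\times\mathbb B$. We require the following, with $C_0=2R^{\varepsilon/2}$:

- (a) every point of $P_a$ has positive probability, and $\|L_ay-x\|\le\tau$;
- (b) $\|L_a\|\le2\sqrt R$ and $\|q_a^\top L_a\|\le2\sqrt R\,\tau$;
- (c) $\Pr(y\in G)\le C_0\operatorname{vol}(G)^\kappa$ for every symmetric convex set $G$.

**Lemma 1** *The points in contact with any query $q$ can be partitioned into the sets $P_a$ of $O(\tau^{-2\varepsilon}\ell)$ pieces with $q_a=q$.*

*Proof* Let $x$ be uniform among the points still to be covered. Let $z$ be uniform in $x+\tau\mathbb B$, and let $\omega$ be the law of $z$. It is supported on

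$$G_0=\{z:\|z\|\le2,\ |q^\top z|\le2\tau\},$$

and $\omega(G)\le\tau^{-R}\operatorname{vol}G$ for every $G$. The supremum of $\omega(G)/\operatorname{vol}(G)^\kappa$ over symmetric convex bodies $G\subset G_0$ is therefore finite. Taking $G=G_0$ shows that it is at least $1/2$. Choose $G_1$ attaining at least half of it. Then

$$\omega(G_1)\ge\tfrac14\operatorname{vol}(G_1)^\kappa\ge\tfrac14\big(\tau^R\omega(G_1)\big)^\kappa,$$

so $\omega(G_1)\ge\tau^{2\varepsilon}/16$.

Apply John's theorem to $G_1$ to get $L_a$. Condition on $z\in G_1$, set $y=L_a^{-1}z$, and let $P_a$ be the support of $x$. Properties (a) and (b) follow. For (c),

$$\Pr(y\in G)=\frac{\omega(L_aG\cap G_1)}{\omega(G_1)}\le2\left(\frac{\operatorname{vol}L_aG}{\operatorname{vol}G_1}\right)^{\kappa}\le C_0\operatorname{vol}(G)^\kappa.$$

The set $P_a$ contains at least an $\omega(G_1)$ fraction of the remaining points. Remove it and repeat. □

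### 4.2 Merging the pieces

For an integer $j$, partition $\mathbb B$ into finitely many cells of diameter at most $1/j$, and let $\hat y$ be the cell containing $y$. Group the pieces into *$j$-types*, so that within a type the laws of $\hat y$ differ by at most $1/j$ in total variation. The number of types is bounded in terms of $R$ and $j$.

For a nonempty family $\mathcal A$ of pieces, let $M_{\mathcal A}=(q_a^\top L_{a'})_{a,a'\in\mathcal A}$. This array has one row for each $a$ and $R$ columns for each $a'$. Let $\alpha_i(\mathcal A)$ be its distance, in the largest-entry norm, from arrays of rank less than $i$. These numbers cannot increase when pieces are removed, and $\alpha_1$ is the largest absolute entry.

Draw $a$ uniformly from $\mathcal A$, and then draw $(x,y)$ from $a$. Define

$$V(\mathcal A)=\sum_{i=1}^R\log\max\{\alpha_i(\mathcal A),\tau\},\qquad
\Psi(\mathcal A)=\log|\mathcal A|-uH(x\mid\hat y)-\frac{V(\mathcal A)}K.$$

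Call $\mathcal A$ *extremal* if no nonempty subfamily has a larger value of $\Psi$.

**Lemma 2** *There is an integer $j$, depending only on $R$, such that every extremal family contained in one $j$-type satisfies $\alpha_1(\mathcal A)\le j\tau$.*

*Proof of Theorem 2, assuming Lemma 2* Apply Lemma 1 to every query. Let $\mathcal A_0$ be the remaining pieces of one $j$-type, and choose $\mathcal A\subset\mathcal A_0$ maximizing $\Psi$. The entropy lies in $[0,\log|X|]$, and $V$ lies in $[R\log\tau,\,R\log(2\sqrt R)]$. Thus $\Psi(\mathcal A)\ge\Psi(\mathcal A_0)$ gives

$$|\mathcal A|\ge|\mathcal A_0|\left(\frac{\tau}{2\sqrt R\,|X|}\right)^u.$$

Output the rectangle $\{q_a:a\in\mathcal A\}\times\bigcup_{a\in\mathcal A}P_a$. By Lemma 2 and (a), its entries are at most $(j\sqrt R+1)\tau$. Remove $\mathcal A$ and repeat.

There are at most $|Q||X|$ pieces, so each type is exhausted after $O((|X|/\tau)^u\ell)$ rounds. A query occurs in at most as many rectangles as it has pieces. □

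### 4.3 Passing to a limit

Suppose for the rest of Sect. 4 that Lemma 2 is false. We first extract a limiting object, and then show that it cannot exist. Implied constants may now depend on this object, but never on the resolution $\delta$.

**Lemma 3** *There are an integer $1\le h\le R$, a compact metric probability space $(\Omega,\mu)$, continuous maps $a\mapsto q_a\in\mathbb R^h$ and $a\mapsto L_a\in\mathbb R^{h\times R}$ on $\Omega$, and a probability measure $\sigma$ on $\mathbb B$, with the following properties. Let $a\sim\mu$ and $y\sim\sigma$ be independent, and put $b=(y,L_ay)$.*

*(i) For all $a,a'\in\Omega$ and $y\in\operatorname{supp}\sigma$, we have $q_a^\top L_a=0$ and $q_a^\top L_{a'}y\ge0$.*

*(ii) Every symmetric convex $G$ has $\sigma(G)\le C_0\operatorname{vol}(G)^\kappa$. In particular, proper linear subspaces have measure zero.*

*(iii) Let $0<\delta<1$, and let $W$ be a finite-valued Borel function on $\Omega$. Suppose that on each part $\{W=w\}$ the array $(q_a^\top L_{a'})$ is entrywise within $\delta$ of an array of rank at most $h-f(w)$, where $f(w)\in\{0,\dots,h\}$. Then, with $C_1$ independent of $W$ and $\delta$,*

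$$H(W)\ge u\,I(W;b)+\frac{\mathbb E f(W)}K\log\frac1\delta-C_1. \tag{3}$$

*Proof* For each $j$, take an extremal family $\mathcal A_j$ of one $j$-type with $\beta_j:=\alpha_1(\mathcal A_j)>j\tau_j$. Choose a maximum-volume basis $(q_i)$ among its queries. After passing to a subsequence, the size of this basis is constant. Define $\Pi_jz=(q_i^\top z/\beta_j)_i$, let $\bar q_a$ be the coefficient vector of $q_a$, and put $\bar L_a=\Pi_jL_a$. All entries of $\bar q_a$ and $\bar L_a$ lie in $[-1,1]$, and

$$\bar q_a^\top\bar L_{a'}=q_a^\top L_{a'}/\beta_j.$$

Pass to a further subsequence on which three things converge:

- the sets of pairs $(\bar q_a,\bar L_a)$ converge in Hausdorff distance to a compact set $\Omega$;
- the laws of these pairs converge weakly to $\mu$;
- the laws of $y$ converge weakly to $\sigma$.

Because $\mathcal A_j$ has one $j$-type, the law of $y$ in each individual piece also approaches $\sigma$. In particular, $a$ and $y$ are independent in the limit.

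Property (ii) follows from (c), by applying it to open symmetric convex neighborhoods of $G\cap\mathbb B$. The equality in (i) follows from (b). For the inequality, every neighborhood of a point of $\operatorname{supp}\sigma$ eventually meets the support of $y$ in every piece $a'$. On that support, (a) gives $\bar q_a^\top\bar L_{a'}y\ge-1/j$.

Let $h$ be the dimension of the span of the images of the limiting matrices. Since the normalized arrays have an entry of magnitude 1, we have $h\ge1$. The limiting queries include the coordinate vectors, so the limiting array has rank $h$. A nonzero minor shows that $\alpha_h(\mathcal A_j)\ge c\beta_j$ for some $c>0$ and all large $j$. Identify this span with $\mathbb R^h$ and project the limiting queries onto it. This changes no entry.

It remains to prove (iii). For any partition $W$ of $\mathcal A_j$ into subfamilies $\mathcal A_{j,w}$, averaging $\Psi(\mathcal A_{j,w})\le\Psi(\mathcal A_j)$ gives

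$$H(W)\ge u\,I(W;x\mid\hat y)+\tfrac1K\,\mathbb E\big[V(\mathcal A_j)-V(\mathcal A_{j,W})\big]. \tag{4}$$

Approximate the given parts of $\Omega$ from inside by compact sets. Surround these by disjoint open sets with $\mu$-null boundaries, so small that the rank approximations hold on them with error $2\delta$. Put everything else in one extra part with $f=0$. This defines a partition of every $\mathcal A_j$. For large $j$, the indices $h-f(w)<i\le h$ give

$$V(\mathcal A_j)-V(\mathcal A_{j,w})\ge f(w)\log(c/2\delta).$$

The variable $W$ has a bounded number of values, and the law of $(W,\hat y)$ is within total variation $1/j$ of a product law. Hence $I(W;\hat y)\to0$. Represent each cell $\hat y$ by one of its points. By (a), $(W,\hat y,\Pi_jx)$ then converges in law to $(W,b)$. Data processing and lower semicontinuity of mutual information give

$$\liminf_j I(W;x\mid\hat y)\ge I(W;b).$$

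Take the limit in (4), and then let the error in approximating the partition tend to zero. Both $H(W)$ and $I(W;b)$ are continuous under changes of small probability in a variable with boundedly many values. This proves (3). □

We will often use (3) as follows. If all queries in a part are orthogonal, up to $O(\delta)$, to a fixed subspace of dimension $f$, then projecting them onto its orthogonal complement gives the required rank bound with error $O(\delta)$.

The next lemma says that information of this kind cannot be recovered from $u$ observations $b$.

**Lemma 4** *Let $\Gamma\subset\Omega$ have positive measure, let $F:\Gamma\to\mathbb R^{R^2}$ be bounded and Borel, and let $1\le t\le u$. Draw $a$ from $\mu$ conditioned on $\Gamma$, and let $W$ be the cell of $F(a)$ in a grid with cells of diameter $\delta$. Given $W$, draw independent copies $a_1,\dots,a_t$ of $a$. Put $b_i=(y_i,L_{a_i}y_i)$, with independent $y_i\sim\sigma$. The following cannot both hold for all small $\delta$:*

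1. *On each part of $W$, the array is within $O(\delta)$ of rank at most $h-1$.*
2. *Except with probability at most $R^{-3}$, $W$ belongs to a list of $O(1)$ cells determined by $b_1,\dots,b_t$.*

*Proof* There are $O(\delta^{-R^2})$ cells. Item 2 and conditional independence give

$$H(W)=I(W;b_1,\dots,b_t)+H(W\mid b_1,\dots,b_t)\le t\,I(W;b_1)+R^{-1}\log(1/\delta)+O(1).$$

Add $\Omega\setminus\Gamma$ as one more part, apply (3), and divide by $\mu(\Gamma)$. By item 1,

$$H(W)\ge u\,I(W;b_1)+K^{-1}\log(1/\delta)-O(1).$$

Since $K<R$, these bounds conflict as $\delta\to0$. □

### 4.4 Consequences of convexity

Put

$$k=K^2,\qquad r=\lfloor(\log R)^{0.95}\rfloor,\qquad s=\lceil R/r\rceil,\qquad t=3456\,k^4s.$$

Since $K^9=o(r)$, we have $t\le u$ for large $R$.

For an observation $b=(y,\xi)$, define

$$Z(b)=\{q_a:a\in\Omega,\ L_ay=\xi\},\qquad N(b)=Z(b)^\perp\subset\mathbb R^h.$$

Both maps are Borel. Write $N_a(y)=N(y,L_ay)$. Then $q_a\perp N_a(y)$.

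**Lemma 5** $\mathbb E\dim N(b)\le k$.

*Proof* Let $W_0$ be the cell of $q_a$ in a grid with cells of diameter $\delta$. Its entropy is at most $R\log(1/\delta)+O(1)$. Inequality (3) with $f=0$ gives $I(W_0;b)\le K\log(1/\delta)+O(1)$.

By functional representation, we can generate an observation $b'$ from $W_0$ and an independent seed so that $(W_0,b')$ has the law of $(W_0,b)$. Given the seed, $b'$ has average entropy at most $(K+o(1))\log(1/\delta)$.

For each seed, $b'$ defines a finite partition of $\Omega$. The cell $W_0$ meets $Z(b')$, so all queries in a part are orthogonal to $N(b')$ up to $\delta$. Apply (3) with $f=\dim N(b')$ and average over the seed. Letting $\delta\to0$ gives $K\ge\mathbb E\dim N(b)/K$. □

Consequently, the set $\Omega_1=\{a:\mathbb E_y\dim N_a(y)\le2k\}$ has measure at least $1/2$.

For compact $\Gamma\subset\Omega$ and $a\in\Gamma$, let $\mathcal L_\Gamma(a)$ be the span of all limits

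$$\lim\frac{L_{a'}-L_{a''}}{\|L_{a'}-L_{a''}\|},\qquad a',a''\to a\text{ in }\Gamma,\quad L_{a'}\ne L_{a''}.$$

This subspace depends on $a$ in a Borel way, because the relation between $a$ and these limits is closed.

**Lemma 6** *There are an integer $p$ and a compact set $\Gamma\subset\Omega_1$ of positive measure such that, for almost every $a\in\Gamma$, the space $\mathcal L_\Gamma(a)$ has dimension $p$ and*

$$\mathcal L_\Gamma(a)\,y\subset N_a(y)\quad\text{for almost every }y. \tag{5}$$

*Proof* Let $p$ be the least integer for which some compact $\Gamma\subset\Omega_1$ has $\dim\mathcal L_\Gamma(a)\le p$ on a set of positive measure. Replace $\Gamma$ by a compact subset of that set, of positive measure. By minimality, every compact $\Gamma'\subset\Gamma$ has $\mathcal L_{\Gamma'}(a)=\mathcal L_\Gamma(a)$, of dimension $p$, for almost every $a\in\Gamma'$.

Fix $y\in\operatorname{supp}\sigma$. By Lusin's theorem, almost all of $\Gamma$ is covered by countably many compact sets $\Gamma'$ on which $a\mapsto Z(y,L_ay)$ is continuous in Hausdorff distance.

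Let $a',a''\to a$ in such a set, with limiting direction $\Lambda$. Any $q\in Z(y,L_ay)$ is a limit of vectors $q'\in Z(y,L_{a'}y)$, and also of vectors $q''\in Z(y,L_{a''}y)$. Lemma 3(i) gives

$$q'^\top(L_{a'}-L_{a''})y\le0\le q''^\top(L_{a'}-L_{a''})y.$$

Divide by $\|L_{a'}-L_{a''}\|$ and take limits to get $q^\top\Lambda y=0$. Thus the inclusion holds for this $y$ and almost every $a$. Fubini's theorem finishes the proof. □

If $p$ is small, a few observations determine $L_a$ locally. If it is large, the next lemma supplies a direction of low rank. This is where we use the power $\kappa$ in property (c).

**Lemma 7** *Let $\mathcal L$ be a linear space of $h\times R$ matrices with $\mathbb E_y\dim(\mathcal Ly)\le2k$ and $\dim\mathcal L>2ks$. Then $\mathcal L$ contains a nonzero matrix of rank at most $3ks$.*

*Proof* We first assign a tangent space to almost every $y$. For $e=0,1,\dots,R$ in turn, remove from $\sigma$ its restriction to a countable union of semialgebraic sets of dimension at most $e$ with the largest possible remaining measure. By stratification, this writes $\sigma$ as a countable sum of mutually singular measures $\sigma_i$. Each $\sigma_i$ is carried by a connected semialgebraic analytic manifold $Y_i$, and vanishes on semialgebraic sets of smaller dimension. Let $T_y\subset\mathbb R^R$ be the tangent space at $y$ of its manifold.

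A semialgebraic analytic family of linear maps on $Y_i$ has its maximum rank outside a set of smaller dimension. It therefore has its maximum rank $\sigma_i$-almost everywhere.

We claim that for every subspace $T$ of codimension at least $R/r$,

$$\dim(T+T_y)>\dim T+r\quad\text{for almost every }y. \tag{6}$$

Otherwise, the orthogonal projection $\pi$ onto $T^\perp$ has maximum rank at most $r$ on some $Y_i$ with $\sigma_i\ne0$. By the constant rank theorem, a set of positive measure projects into a smooth image of a cube of dimension at most $r$. Divide that cube into cells of side $\rho$. One cell accounts for measure $\Omega(\rho^r)$.

Put $D=\lceil3r^2/\varepsilon\rceil$. Taylor's theorem places the image of this cell within $O(\rho^D)$ of a linear subspace of $T^\perp$ of dimension at most $D^r$. Our parameters give $D^r=R^{o(1)}\le R/(2r)$. The corresponding points of $\mathbb B$ thus lie in a symmetric convex set of volume $O(\rho^{DR/(2r)})$. By Lemma 3(ii), their measure is

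$$O(\rho^{\varepsilon D/(2r)})=O(\rho^{3r/2}).$$

This is a contradiction as $\rho\to0$, and (6) follows.

Now draw $y_1,\dots,y_s$ independently. By (6), the sum $T=\sum_iT_{y_i}$ almost surely has codimension less than $R/r\le s$. Almost surely, the evaluation map $\Lambda\mapsto\Lambda y$ on $\mathcal L$ also has locally constant rank along the manifold through each $y_i$. Choose such a sample with $\sum_i\dim(\mathcal Ly_i)\le2ks$.

There is a nonzero $\Lambda\in\mathcal L$ with $\Lambda y_i=0$ for every $i$. Let $y(v)$ be a smooth curve in the manifold through $y_i$, with $y(0)=y_i$. Constant rank gives a smooth curve $\Lambda(v)\in\mathcal L$ with $\Lambda(0)=\Lambda$ and $\Lambda(v)y(v)=0$. Differentiating,

$$\Lambda y'(0)=-\Lambda'(0)y_i\in\mathcal Ly_i.$$

Hence $\Lambda T\subset\sum_i\mathcal Ly_i$, and $\operatorname{rank}\Lambda\le2ks+s\le3ks$. □

### 4.5 A subspace determined by few observations

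Let $E,N$ be subspaces of $\mathbb R^h$. A linear map $\phi:E\to\mathbb R^h/E$ *respects* $N$ if

$$\phi(E\cap N)\subset(E+N)/E.$$

A tuple of subspaces *pins* $E$ if only $\phi=0$ respects all of them.

**Lemma 8** *Let $a\in\Omega_1$. Suppose a nonzero matrix $\Lambda$ of rank at most $3ks$ satisfies $\Lambda y\in N_a(y)$ for almost every $y$. Then there is a nonzero subspace $E\perp q_a$ that is pinned by $N_a(y_1),\dots,N_a(y_t)$ with probability at least $1-e^{-s}$.*

*Proof* Put $\eta=1/(16k)$. For matrices $\Lambda_1,\dots,\Lambda_m$ of rank at most $3ks$, let $E_i$ be the sum of the first $i$ images, with $E_0=0$. Call the sequence a *chain* if the spaces $E_i$ strictly increase and, for every $j\le m$,

$$\sigma\{y:\Lambda_iy\in N_a(y)+E_{i-1}\text{ for all }i\le j\}\ge1-j\eta. \tag{7}$$

The matrix $\Lambda$ alone is a chain.

Proper subspaces have measure zero, so $\Lambda_iy\notin E_{i-1}$ almost surely. Thus $\dim N_a(y)\ge j$ almost everywhere on the set in (7). A chain of length $4k$ would give $\mathbb E\dim N_a(y)\ge3k$, which is impossible.

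Take a chain that cannot be extended, and let $E=E_m$. Then $\dim E\le12k^2s$. The set $Y$ in (7) for $j=m$ has measure at least $3/4$. By induction on $i$, the functional $q_a^\top\Lambda_i$ vanishes on $Y$, and hence vanishes identically. Thus $q_a\perp E$.

We next show that every nonzero $\phi:E\to\mathbb R^h/E$ fails to respect $N_a(y)$ with probability at least $\eta$. Let $i$ be the least index with $\phi\Lambda_i\ne0$, so that $\phi$ vanishes on $E_{i-1}$. For $y\in Y$, some vector in $E\cap N_a(y)$ is congruent to $\Lambda_iy$ modulo $E_{i-1}$. If $\phi$ respects $N_a(y)$, it follows that

$$\phi\Lambda_iy\in(E+N_a(y))/E.$$

If the failure probability were below $\eta$, the lift of $\phi\Lambda_i$ with image in $E^\perp$ would extend the chain.

Now expose the samples one at a time, in two phases.

In the first phase we build a basis of $E$, completing each $E_i$ before starting the next. With probability at least $1/2$, a sample lies in $Y$ and has $\dim N_a(y)\le8k$. Almost surely, such a sample supplies a new basis vector in $N_a(y)$, congruent to the current $\Lambda_iy$ modulo $E_{i-1}$. After $\dim E$ successes, the maps respecting all samples form a space of dimension at most $8k\dim E$.

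In the second phase, as long as this space is nonzero, each sample reduces its dimension with probability at least $\eta$.

At most $9k\dim E\le108k^3s$ successes are needed altogether. Each sample succeeds with conditional probability at least $\eta$, and $\eta t=216k^3s$. A Chernoff bound gives failure probability at most $e^{-s}$. □

Pinning implies the following stability statement.

**Lemma 9** *Suppose $N_1^0,\dots,N_t^0$ pin $E^0$, and put $e_i=\dim(E^0\cap N_i^0)$. There are $\rho,C_2>0$ with the following property. Let $N_i$ be within $\rho$ of $N_i^0$, let $E,E'$ be within $\rho$ of $E^0$, and let $\delta<\rho$. Suppose that, for every $i$, each of $E,E'$ is within $\delta$ of a subspace meeting $N_i$ in dimension $e_i$. Then $\operatorname{dist}(E,E')\le C_2\delta$.*

*Proof* Write a subspace near $E^0$ as the graph of $\phi:E^0\to(E^0)^\perp$. Let $\pi,\pi^\perp$ be the projections onto these two spaces. The intersection of the graph with $N_i$ is the kernel of $(\pi^\perp-\phi\pi)|_{N_i}$.

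Near $(0,N_i^0)$, this kernel has dimension $e_i$ exactly when a smooth Schur complement $f_i(\phi,N_i)$ vanishes. Up to sign, the derivative of $f_i$ in $\phi$ at that point is the restriction of $\phi$ to $E^0\cap N_i^0$, taken modulo $E^0+N_i^0$.

Pinning says that the joint derivative is injective. On a sufficiently small neighborhood, therefore,

$$\|\phi-\phi'\|=O\Big(\sum_i\|f_i(\phi,N_i)-f_i(\phi',N_i)\|\Big).$$

For $E$ and $E'$, every value of $f_i$ on the right is $O(\delta)$. □

*Proof of Lemma 2* Take $p$ and $\Gamma$ from Lemma 6. We contradict Lemma 4 in each of two cases.

**Case 1: $p\le2ks$.** Choose $a_0$ in the support of $\mu|_\Gamma$ with $\dim\mathcal L_\Gamma(a_0)=p$. A nonzero matrix almost surely does not vanish at a new sample $y$. Since $t\ge p$, evaluation at $y_1,\dots,y_t$ is almost surely injective on $\mathcal L_\Gamma(a_0)$. For some $c>0$, with probability at least $1-R^{-3}$,

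$$\max_i\|\Lambda y_i\|\ge2c\|\Lambda\|\quad\text{for all }\Lambda\in\mathcal L_\Gamma(a_0).$$

Restrict $\Gamma$ to a sufficiently small neighborhood of $a_0$. By the definition of $\mathcal L_\Gamma(a_0)$, the same inequality then holds with constant $c$ for all differences $L_a-L_{a'}$.

Apply Lemma 4 with $F(a)=L_a$. On each part all entries are $O(\delta)$, because $q_a^\top L_a=0$. On the event above, any two cells consistent with $b_1,\dots,b_t$ are at distance $O(\delta)$. Both items of Lemma 4 hold, a contradiction.

**Case 2: $p>2ks$.** By (5) and Lemmas 7 and 8, almost every $a\in\Gamma$ has a subspace $E(a)$ as in Lemma 8. The conclusion of that lemma is a Borel condition on $(a,E)$, so we may choose $E(a)$ measurably.

By Lusin's theorem, after shrinking $\Gamma$ we may assume that $E(a)$ is continuous in $a$. We may also assume that the function

$$y\longmapsto\big(N_a(y),\ \dim(E(a)\cap N_a(y))\big)$$

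depends continuously on $a$, for convergence in $\sigma$-measure. Choose $a_0$ in the support of $\mu|_\Gamma$.

There are fixed $\rho,C_2$ for which Lemma 9 applies to $E(a_0)$ and $N_{a_0}(y_1),\dots,N_{a_0}(y_t)$ with probability at least $1-2e^{-s}$. Restrict $\Gamma$ to a neighborhood of $a_0$ so small that every $a\in\Gamma$ has the following two properties:

- $E(a)$ is within $\rho$ of $E(a_0)$;
- except with probability $e^{-s}/t$ over $y$, $N_a(y)$ is within $\rho$ of $N_{a_0}(y)$ and $\dim(E(a)\cap N_a(y))=\dim(E(a_0)\cap N_{a_0}(y))$.

Apply Lemma 4 with $F(a)$ equal to the projector onto $E(a)$. Item 1 holds because $E(a)\ne0$ and $q_a\perp E(a)$.

Each observation $b_i$ determines $y_i$ and $N(b_i)=N_{a_i}(y_i)$, and $E(a_i)$ is within $\delta$ of $E(a)$. Except with probability $3e^{-s}\le R^{-3}$, the subspace $E(a)$ therefore satisfies the conditions of Lemma 9 with $N_i=N(b_i)$. These conditions depend only on the observations, and confine $E(a)$ to a set of diameter $O(\delta)$. Item 2 holds as well, a contradiction. □

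This completes the proofs of Theorems 1 and 2.

## 5 Limits of space reduction

The space exponent in Corollary 1 is $o(d)$, but it is still $d^{1-o(1)}$. This is unavoidable, as the query exponent tends to zero, for indexes that cover all maximizers by small leaves. The construction below is a multivariate form of the polynomial ranges of Afshani and Cheng (2021). It gives no lower bound for an index that finds only one maximizer.

**Theorem 3** *Let $D\ge2$ and $j\ge1$ be integers. Put $m=Dj$, $d=(2D)^m$ and $\gamma=1/(3D^2)$. For infinitely many $n$, there are $n$ points and a set of queries in $\mathbb Z^d$, with coordinates of magnitude at most $n^2$, such that the following holds. Each query has at most $n^{1/5}$ maximizers. If leaves contain at most $n^{1/5}$ points, and all maximizers of each query are covered by at most $n^\gamma$ leaves, then there are at least $n^{e/5}$ leaves, where*

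$$e=D^{m-j}=d^{1-O(1/\log(1/\gamma))}.$$

*Proof* Let $w$ be a large integer and put $B=w^{mD}$. Index the points by

$$(z,v)\in\{1,\dots,w\}^m\times\{1,\dots,B^2\},$$

so that $n=w^{m(2D+1)}$. Index the queries by polynomials $f(z)$ of degree less than $D$ in each variable, with coefficients in $\{1,\dots,B\}$. Their values on the grid lie in $\{1,\dots,B^2\}$.

Expanding $-(v-f(z))^2$ expresses it as an inner product in dimension $1+D^m+(2D-1)^m\le d$, with the stated coordinate bound. The maximizers are the $w^m\le n^{1/5}$ points on the graph of $f$.

Since $n^\gamma\le w^j$, some leaf contains at least $w^{m-j}$ of these points. Let $Z$ be their set of $z$-coordinates. The standard monomials of the vanishing ideal of $Z$, in any monomial order, are linearly independent on $Z$. Their exponents form a downward-closed subset of $\{0,\dots,w-1\}^m$ of size $|Z|$.

Only $O(w^{m-j-1})$ exponent vectors have more than $j$ coordinates below $D$. So some standard monomial has at least $m-j$ exponents of size at least $D$. By downward closure, at least $e$ monomials of degree less than $D$ in each variable are independent on $Z$. The leaf thus contains $e$ points that impose independent linear equations on the coefficients of $f$.

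A leaf offers at most $n^{e/5}$ choices of such points. Each choice is satisfied by at most a $B^{-e}$ fraction of the queries. Since $B\ge n^{2/5}$, at least $n^{e/5}$ leaves are needed. □

## 6 Conclusions

For polynomially bounded integer inputs in large fixed dimension, fast exact MIPS and NNS do not require a space exponent proportional to the dimension. A tree with overlapping children answers every query with query exponent $o(1)$ and space exponent $o(d)$, where both limits refer to growing $d$.

The result has three main limitations. For arbitrary real inputs, the cost of an exact answer depends on the number of near-maximizers. The preprocessing exponent depends on $d$ and is larger than the space exponent. Finally, the compactness argument gives no explicit multiplicative constants.

It remains open whether the dependence on precision can be removed. It is also open whether each fixed query exponent $\gamma>0$ permits space exponent $d^{1-c(\gamma)}$ for some $c(\gamma)>0$, as Theorem 3 would allow.
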